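# A Short Proof for Operator Norm Low Rank Approximation Inside a Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

For $A\in\mathbb R^{n\times d_A}$ and $B\in\mathbb R^{n\times d_B}$, the best rank-$k$ approximation of $B$ inside the column span of $A$ has operator norm error

$$\mathrm{OPT}:=\min_{\mathrm{rank}(X)\le k}\|AX-B\|_2 .$$

Let $m=\max(d_A,\mathrm{sr}(B))$, where $\mathrm{sr}(B)=\|B\|_F^2/\|B\|_2^2$ is the stable rank. Gupta, Kacham and Woodruff reach error $\mathrm{OPT}+\epsilon\|B\|_2$ from a sketch with $O(m/\epsilon^4)$ rows. We give a short proof of their theorem that uses only elementary linear algebra and one application of the matrix Bernstein inequality. The proof also reduces the sketch to $O(m/\epsilon^2)$ rows and gives the running time

$$O\big(\mathrm{nnz}(B)+nd_A^2+m^2d_B\,\epsilon^{-8}\log^2(2d_B)\big),$$

which lies within their bound and omits its $d_A^3d_B$ term.

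## 1. Introduction

Column subset selection summarizes a data set by a few features, which form the columns of a matrix $A$. To describe a large matrix $B$ by a rank-$k$ model in these features, one must then solve

$$\min_{\mathrm{rank}(X)\le k}\|AX-B\|. \tag{1}$$

In the Frobenius norm it is enough to project $B$ onto the span of $A$ and truncate the SVD. In the operator norm this recipe only guarantees a $\sqrt2$-approximation (Boutsidis, 2011). Gupta, Kacham and Woodruff, henceforth GKW, give a fast algorithm, FastLRA, whose output $\widehat X$ has rank at most $k$ and satisfies

$$\|A\widehat X-B\|_2\le \mathrm{OPT}+\epsilon\|B\|_2. \tag{2}$$

This paper simplifies the proof of that result. Let $U$ be an orthonormal basis for the span of $A$. FastLRA works with a sketched estimate $\widetilde C$ of $U^TB$ and searches for a scalar parameter $s$. Three observations shorten its analysis.

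(a) *Measure the output against $\widetilde C$.* The residual then consists of two orthogonal pieces and an error that does not involve the output. No cross terms arise, and no bound on the norm of any solution is needed.

(b) *The search has an explicit answer.* It approximates a number $\tau$ that can be read from two eigenvalues. Weyl's inequality compares these eigenvalues with two immediate lower bounds on OPT. Neither an optimal solution nor an initial estimate of OPT enters the proof.

(c) *Row sampling suffices.* The time budget pays for an SVD of the sampled rows, so one sampling step replaces a composition of three random embeddings.

**Conventions.** The matrix $A$ has full column rank and thin SVD $U\Sigma V^T$. We assume $B\neq0$ and write $b=\|B\|_2$. As in GKW, the size parameter $m$ is given; any $m\ge\max(d_A,\mathrm{sr}(B))$ will do. We write $[M]_k$ for a rank-$k$ truncated SVD of $M$, and pad lists of singular values with zeros. Time counts arithmetic operations, with the SVD of a $p\times q$ matrix costing $O(pq\min(p,q))$. The notation $\tilde O$ hides polylogarithmic factors.

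## 2. Related work

Throughout, put

$$C=U^TB,\qquad R=B-UC,\qquad \Delta=R^TR=B^TB-C^TC.$$

Sou and Rantzer (2012) solved (1) in the operator norm. For every $s>\mathrm{OPT}$, their matrix

$$V\Sigma^{-1}\big[C(s^2I-\Delta)^{-1/2}\big]_k(s^2I-\Delta)^{1/2} \tag{3}$$

has error less than $s$. Their work also yields $\mathrm{OPT}=\max(\|R\|_2,\sigma_{k+1}(B))$; see Kacham and Woodruff (2021, Corollary 5). Evaluating (3) is slow for large $d_B$, so FastLRA substitutes sketched versions of $C$ and $\Delta$. The following is the theorem we reprove. GKW use the letter $k$ for both the rank and our $m$.

**Theorem 2.1** (GKW, Theorem 4.3). *Fix $A$, $B$, $1\le k\le d_A$ and $0<\epsilon\le1$. There is a random $S\in\mathbb R^{r\times n}$ with $r=O(m/\epsilon^4)$ for which FastLRA achieves (2) with constant probability, in time*

$$O(\mathrm{nnz}(B)+nd_A^2+r^2d_B+r^3)+O(d_A^3d_B+rd_Ad_B\log(d_B)/\epsilon)+\tilde O(m^2d_B)\,\mathrm{poly}(1/\epsilon). \tag{4}$$

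The proof in GKW first estimates OPT, using an affine embedding and the $\sqrt2$-approximation. It then rewrites the stopping test of the search as a matrix inequality with four error terms. Two of these contain the unknown solution, and the inequality is estimated in both directions. The sketch is the three-stage construction of Cohen, Nelson and Woodruff (2016), and a further subspace embedding is used for an eigendecomposition. From this analysis we keep only the bound on the error in $\Delta$ (their Lemma 4.4), which is rederived in (8) below.

We know of no other proof of Theorem 2.1. Kacham and Woodruff (2021) obtain relative error through Krylov iteration, polynomial approximation and preconditioning. Their running time contains $\mathrm{nnz}(B)\,k/\epsilon$, so it does not give (4).

Our ingredients have the following origins.

- The eigenvalue count behind observation (b) is Sou and Rantzer's idea. We carry it out on the sketched matrices, where the substitute for $\Delta$ may be indefinite.
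- Lemma 4.1 is an analogue, inside a subspace, of a lemma of Drineas and Kannan on unconstrained approximation; see Rudelson and Vershynin (2007, Lemma 3.8).
- Length-squared sampling is due to Frieze, Kannan and Vempala (2004), and Rudelson and Vershynin (2007) gave its near-linear bound in the stable rank. Applying Bernstein's inequality to two concatenated matrices follows Magdon-Ismail (2010).
- Compressing rows by an SVD is standard in covariance sketching, both alone and after sampling (Liberty, 2013; Huang, 2019).

The contribution here is the short route from these ideas to the theorem, chiefly the decomposition (10). The main proof assumes none of the results just listed. Section 3 builds the sketch, and Section 4 proves the main result, Theorem 4.2, with $s$ computed directly. Section 5 shows that the same lemma covers the search loop and the oblivious sketch used by GKW.

## 3. Length-Squared Sampling

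We say that $S$ has the *$\eta$-approximate matrix multiplication ($\eta$-AMM) property* if

$$\|U^TS^TSB-U^TB\|_2\le\eta b,\qquad \|B^TS^TSB-B^TB\|_2\le\eta b^2. \tag{5}$$

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4, applied with both signs). Let $Z_1,\dots,Z_t$ be independent symmetric $d\times d$ matrices with $\mathbb EZ_j=0$, $\|Z_j\|_2\le L$ and $\|\sum_j\mathbb EZ_j^2\|_2\le v$. Then for $u>0$,

$$\Pr\Big[\big\|\textstyle\sum_jZ_j\big\|_2\ge u\Big]\le 2d\exp\Big(-\frac{u^2/2}{v+Lu/3}\Big).$$

**Lemma 3.1.** *For $0<\eta\le1$ there is a random $S$ with $r=\lceil4m/\eta\rceil$ rows that satisfies (5) with probability at least $9/10$. Given $U$ and $B$, drawing $S$ and computing $SU$ and $SB$ takes time*

$$O\big(\mathrm{nnz}(B)+nd_A^2+m^2d_B\,\eta^{-4}\log^2(2d_B)\big).$$

*Proof.* Property (5) is invariant under scaling $B$, so assume $\|B\|_F^2=m$. Then $b\ge1$. The matrix $M=[U\ \ B]$ has $d=d_A+d_B$ columns, and

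$$F:=\|M\|_F^2\le2m,\qquad \|M\|_2^2\le1+b^2\le2b^2.$$

*Sample.* Let $p_i$ be the squared length of row $i$ of $M$, divided by $F$. Let $\Pi$ have $t=\lceil40m\eta^{-2}\ln(20d)\rceil$ independent rows, each equal to $e_i^T/\sqrt{tp_i}$ with probability $p_i$. The rows $y_j^T$ of $\Pi M$ satisfy $\|y_j\|_2^2=F/t$ and $\mathbb E\,y_jy_j^T=M^TM/t$.

Put $Z_j=y_jy_j^T-M^TM/t$. This is a difference of two positive semidefinite matrices of norm at most $F/t$, and

$$\mathbb EZ_j^2\preceq\mathbb E(y_jy_j^T)^2=(F/t^2)M^TM.$$

So we may take $L=2m/t$ and $v=4mb^2/t$. For $u=\eta b/2$ we have $v+Lu/3\le5mb^2/t$. Hence, except with probability $2d\,e^{-\eta^2t/(40m)}\le1/10$,

$$\|(\Pi M)^T\Pi M-M^TM\|_2\le\eta b/2 .$$

*Truncate.* Let $Q$ hold the top $r$ left singular vectors of $\Pi M$, padded with zero columns if there are fewer. Set $S=Q^T\Pi$. Since $\|\Pi M\|_F^2=F$,

$$\|(SM)^TSM-(\Pi M)^T\Pi M\|_2=\sigma_{r+1}(\Pi M)^2\le F/r\le\eta/2 .$$

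Therefore $\|(SM)^TSM-M^TM\|_2\le\eta b\le\eta b^2$. Both matrices in (5) are blocks of this difference, so (5) holds.

*Time.* The $p_i$ cost $O(\mathrm{nnz}(B)+nd_A)$. Sampling costs $O(n+t\log t)$, by merging $t$ sorted uniform numbers with the partial sums of the $p_i$. The matrix $SM$ is read from the SVD of $\Pi M$, which costs $O(t^2d_B)$ if $d_A\le d_B$. If $d_A>d_B$, take $\Pi=I$ instead of sampling; the SVD then costs $O(nd_A^2)$. ∎

The distribution of $S$ depends on $A$ and $B$, which Theorem 2.1 permits.

## 4. Approximate Matrix-Matrix Product

The sketched versions of $C$ and $\Delta$ are

$$\widetilde C=(SU)^TSB,\qquad\widetilde\Delta=(SB)^TSB-\widetilde C^T\widetilde C .$$

For $s>0$ let $D_s=s^2I-\widetilde\Delta$. When $D_s\succ0$, define

$$K_s=\widetilde CD_s^{-1/2},\qquad X_s=V\Sigma^{-1}[K_s]_kD_s^{1/2}. \tag{6}$$

The matrix $X_s$ has rank at most $k$, and it is the output of FastLRA when the final parameter is $s$. We choose $s$ slightly above

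$$\tau:=\sqrt{\max\big(\lambda_{\max}(\widetilde\Delta),\ \sigma_{k+1}(SB)^2\big)} .$$

> **Algorithm 1** FastLRA with $s$ computed directly
>
> **Require:** $A$, $B$, $k$, $\epsilon$, $m$
>
> 1. $[U,\Sigma,V^T]\leftarrow\mathrm{SVD}(A)$ and $\delta\leftarrow\epsilon/11$
> 2. Compute $SU$ and $SB$ by Lemma 3.1 with $\eta=\delta^2$
> 3. $s\leftarrow\tau+\delta\|B\|_F/\sqrt m$
> 4. **return** $X_s$

The whole error analysis is the following deterministic statement.

**Lemma 4.1.** *Let $0<\delta\le1$, and let $S$ be any matrix with the $\delta^2$-AMM property. Then:*

1. *$\tau^2\le\mathrm{OPT}^2+4\delta^2b^2$.*
2. *For $s>0$, we have $s>\tau$ if and only if $D_s\succ0$ and $\sigma_{k+1}(K_s)<1$.*
3. *If $s>\tau$, then $\|AX_s-B\|_2\le s+3\delta b$.*

We first deduce the theorem and then prove the lemma.

**Theorem 4.2.** *Let $A\in\mathbb R^{n\times d_A}$ have full column rank, and let $B\in\mathbb R^{n\times d_B}$, $1\le k\le d_A$ and $0<\epsilon\le1$. Algorithm 1 uses a sketch with $r=O(m/\epsilon^2)$ rows. With probability at least $9/10$, it returns a matrix $\widehat X$ of rank at most $k$ with*

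$$\|A\widehat X-B\|_2\le\mathrm{OPT}+\epsilon\|B\|_2 .$$

*Its running time is*

$$O\big(\mathrm{nnz}(B)+nd_A^2+m^2d_B\,\epsilon^{-8}\log^2(2d_B)\big). \tag{7}$$

The last term of (7) is $\tilde O(m^2d_B)\,\mathrm{poly}(1/\epsilon)$, so both the sketch size and the time are within the bounds of Theorem 2.1.

*Proof.* With probability at least $9/10$, the sketch has the $\delta^2$-AMM property. Since $0<\|B\|_F/\sqrt m\le b$, part 1 of Lemma 4.1 gives $\tau<s\le\mathrm{OPT}+3\delta b$. By part 3, the error is at most $\mathrm{OPT}+6\delta b\le\mathrm{OPT}+\epsilon b$.

Steps 1 and 2 take time (7). For steps 3 and 4 we work in the row space of $SB$, so that no $d_B\times d_B$ matrix is needed. An SVD gives a matrix $W$ with $q=\min(r,d_B)$ orthonormal columns such that $SB=(SBW)W^T$. Mark with a prime the quantities computed from $SBW$ in place of $SB$. Then

$$\widetilde C=\widetilde C'W^T,\qquad\widetilde\Delta=W\widetilde\Delta'W^T,\qquad D_s=WD_s'W^T+s^2(I-WW^T).$$

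It follows that $\tau=\tau'$, $K_s=K_s'W^T$ and $X_s=X_s'W^T$. Since $d_A\le r$, every primed matrix has at most $r$ rows and $q$ columns. Computing $W$, the primed quantities and the final product therefore costs $O(r^2d_B)=O(m^2d_B\epsilon^{-4})$. ∎

*Proof of Lemma 4.1.* By (5), $\|\widetilde C-C\|_2\le\delta^2b$. As $\|C\|_2\le b$, this gives $\|\widetilde C\|_2\le2b$, and so

$$\|\widetilde\Delta-\Delta\|_2\le\delta^2b^2+\|\widetilde C-C\|_2\big(\|\widetilde C\|_2+\|C\|_2\big)\le4\delta^2b^2. \tag{8}$$

*Part 1.* For every $X$ we have $R=(I-UU^T)(B-AX)$, so $\|R\|_2\le\mathrm{OPT}$. By the Eckart–Young theorem, $\sigma_{k+1}(B)\le\mathrm{OPT}$. Weyl's inequality, with (8) and (5), now gives

$$\lambda_{\max}(\widetilde\Delta)\le\mathrm{OPT}^2+4\delta^2b^2,\qquad\sigma_{k+1}(SB)^2\le\mathrm{OPT}^2+\delta^2b^2 .$$

*Part 2.* We have $D_s\succ0$ exactly when $s^2>\lambda_{\max}(\widetilde\Delta)$. In that case the definitions give

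$$K_s^TK_s-I=D_s^{-1/2}\big((SB)^TSB-s^2I\big)D_s^{-1/2}. \tag{9}$$

Congruent symmetric matrices have equally many nonnegative eigenvalues. Hence $\sigma_{k+1}(K_s)<1$ exactly when $\sigma_{k+1}(SB)<s$.

*Part 3.* Let $E=([K_s]_k-K_s)D_s^{1/2}$. By part 2, $\|[K_s]_k-K_s\|_2<1$, so $E^TE\preceq D_s$. Since $AX_s=U(\widetilde C+E)$ and $B=UC+R$,

$$AX_s-B=(UE-R)+U(\widetilde C-C). \tag{10}$$

Using $U^TR=0$ and then (8),

$$(UE-R)^T(UE-R)=E^TE+\Delta\preceq s^2I-\widetilde\Delta+\Delta\preceq(s^2+4\delta^2b^2)I .$$

The first term of (10) thus has norm at most $s+2\delta b$. The second has norm at most $\delta^2b\le\delta b$. ∎

## 5. The Search Loop and Oblivious Sketches

Algorithm 1 evaluates the same formula (6) as GKW, but chooses $s$ and $S$ differently. Their choices are also covered by Lemma 4.1. Theorem 4.2 does not depend on this section.

### 5.1. Finding $s$ by search

GKW decrease $s$ geometrically while $\sigma_{k+1}(K_sK_s^T)<1$. As printed, this loop needs a guard: when $k=d_A$, for example, the condition never fails. We add the requirement $D_s\succ0$ and a floor on $s$. With $\delta=\epsilon/11$, and with $b$ given as in their pseudocode, the search is as follows.

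> Start from any $s$ with $\mathrm{OPT}\le s\le O(\sqrt{d_B})\,b$.
>
> **while** $s>\delta b$ and $D_s\succ0$ and $\sigma_{k+1}(K_s)<1$ **do** $s\leftarrow s/(1+\delta)$
>
> **return** $X_{\hat s}$, where $\hat s=\sqrt{(1+\delta)^2s^2+5\delta^2b^2}$

Their subroutine Approx serves only to supply a starting value in this range. The value $\|B\|_F$ already qualifies.

**Corollary 5.1.** *If $S$ has the $\delta^2$-AMM property, the search stops after $O(\epsilon^{-1}\log(2d_B/\epsilon))$ rounds and its output satisfies (2).*

*Proof.* By part 2 of Lemma 4.1, the loop condition says exactly that $s>\max(\delta b,\tau)$. This bounds the number of rounds. By part 1, the value at exit satisfies $s\le\mathrm{OPT}+2\delta b\le3b$, so

$$\hat s\le(1+\delta)s+3\delta b\le\mathrm{OPT}+8\delta b .$$

If the loop ran at least once, then $\hat s>(1+\delta)s>\tau$. Otherwise $\hat s^2\ge\mathrm{OPT}^2+5\delta^2b^2>\tau^2$. In both cases part 3 bounds the error by $\mathrm{OPT}+11\delta b=\mathrm{OPT}+\epsilon b$. ∎

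For $r\ge d_A$, each round costs $O(r^2d_B)$ in the coordinates used to prove Theorem 4.2. With the sketch of Lemma 3.1, the total time is still (7). So Theorem 2.1 holds for FastLRA with its guarded search as well.

### 5.2. Oblivious sketches

Cohen, Nelson and Woodruff (2016, equation (4) and Remark 3 of the arXiv version) construct a random $S$ with $O(m/\gamma^2)$ rows that is independent of the data. For any fixed $M\in\mathbb R^{n\times d}$, with constant probability,

$$\|(SM)^TSM-M^TM\|_2\le\gamma\big(\|M\|_2^2+\|M\|_F^2/m\big).$$

Computing $SM$ takes time $O(\mathrm{nnz}(M))+\tilde O(\gamma^{-O(1)}(m^3+m^2d))$.

Taking $M=[U\ \ B/b]$ and $\gamma=\delta^2/4$ gives the $\delta^2$-AMM property with $r=O(m/\epsilon^4)$. Lemma 4.1 then yields (2) for either way of choosing $s$. In the regime $d_A\le d_B$ that GKW consider, we have $m\le d_B$, so the total time is within (4).

## References

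Christos Boutsidis. *Topics in Matrix Sampling Algorithms.* PhD thesis, 2011. arXiv:1105.0709.

Michael B. Cohen, Jelani Nelson, and David P. Woodruff. Optimal approximate matrix product in terms of stable rank. In *ICALP*, 2016. arXiv:1507.02268.

Alan Frieze, Ravi Kannan, and Santosh Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. *Journal of the ACM*, 51(6):1025–1041, 2004.

Chirag Gupta, Praneeth Kacham, and David P. Woodruff. Fast operator norm low rank approximation inside a subspace. Manuscript.

Zengfeng Huang. Near optimal frequent directions for sketching dense and sparse matrices. *Journal of Machine Learning Research*, 20(56):1–23, 2019.

Praneeth Kacham and David P. Woodruff. Reduced-rank regression with operator norm error. In *COLT*, 2021. arXiv:2011.04564.

Edo Liberty. Simple and deterministic matrix sketching. In *KDD*, 2013.

Malik Magdon-Ismail. Row sampling for matrix algorithms via a non-commutative Bernstein bound. arXiv:1008.0587, 2010.

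Mark Rudelson and Roman Vershynin. Sampling from large matrices: an approach through geometric functional analysis. *Journal of the ACM*, 54(4), 2007. arXiv:math/0503442.

Kin Cheong Sou and Anders Rantzer. On generalized matrix approximation problem in the spectral norm. *Linear Algebra and its Applications*, 436(7):2331–2341, 2012.

Joel A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434, 2012. arXiv:1004.4389.
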